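\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{On the sojourn time in the many-chunk\\ Enforced Friedman file-sharing system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a peer-to-peer system with one seed, a file of $k\ge2$ chunks, and Poisson arrivals of empty peers at rate $\lambda$. At unit rate, each peer contacts three uniformly random members and downloads a random missing chunk held by exactly one of them, if there is such a chunk. It leaves as soon as its file is complete. This many-chunk version of the Enforced Friedman system of Norros, Reittu and Eirola is known to be stable. We prove that its stationary mean sojourn time lies between $k$ and $Ck$ for every $k$ and every $\lambda$, where $C$ is an absolute constant. We also prove that its large system limit is globally stable: all positive trajectories end up in one compact subset of the open orthant, on which the population is at most $Ck\lambda$.
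\end{abstract}

\section{Introduction}

A seed wants to deliver a file of $k$ chunks to a stream of peers. The peers copy chunks from each other through random contacts, as in the model of Massouli\'e and Vojnovi\'c \cite{MV}, and none of them stays after completing the file. Hajek and Zhu \cite{HZ} showed that if every useful contact leads to a download, the system is unstable once the arrival rate exceeds the capacity of the seed. Almost all peers then gather in a `one club' waiting for the same chunk. A stable algorithm must therefore refuse some downloads, and it is natural to ask how much time the refusals cost.

Norros, Reittu and Eirola \cite{NRE} proposed, for two chunks, the Enforced Friedman system, in which an empty peer makes three contacts and accepts only a chunk that is in the minority among them. They proved that its deterministic large system limit is globally asymptotically stable, and conjectured that the random system is stable. Reittu \cite{R} carried the idea over to many chunks. O\u{g}uz, Anantharam and Norros \cite{OAN1}, who call the algorithm the rare chunk rule, gave a Lyapunov function for two chunks. The journal version of their work \cite{OAN2} establishes stability for any number of chunks. (For the content of \cite{OAN2} we rely on its abstract and on the accounts in \cite{KMS,RPS}. No result from it is used below.)

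Stability leaves open how the sojourn time depends on $\lambda$ and $k$, and we know of no published bound for this rule that is uniform in $\lambda$. Such bounds exist, in closely related models, for algorithms that use the chunk frequencies of the whole network. Reddyvari, Parag and Shakkottai \cite{RPS} proved one for mode-suppression. Khan, Moharrami and Subramanian \cite{KMS} obtained a polynomial of degree six in $k$ for a probabilistic variant, while their simulations indicate linear growth.

We show that three random contacts are enough to achieve the optimal order. For all $k\ge2$ and $\lambda>0$, the mean sojourn time under the rare chunk rule, as formulated in \cite{OAN1}, is at most $Ck$ with an absolute constant $C$. No algorithm that downloads at most one chunk per unit-rate attempt can do better than $k$. We also obtain the global stability of the large system limit for every $k$, in the sense of a compact absorbing set. For $k=2$ this rule differs in some details from the system of \cite{NRE}, so we treat that system separately.

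Section \ref{prel} fixes the terminology. Section \ref{models} contains the two models, the results and their proofs, and Section \ref{concl} lists some remaining questions.

\section{Definitions and preliminaries}\label{prel}

Our processes are irreducible, non-explosive Markov processes on $\mathbb{N}^d$ with finitely many transitions out of each state. We write $\cL$ for the generator. A process is \emph{stable} if it is positive recurrent. Its stationary law is then denoted by $\pi$, and $\pi(f)$ is the mean of $f$ under $\pi$. We use the following standard facts (see \cite{MT} for the second).
\begin{enumerate}
\item[(F1)] The process is stable if some finite set is reached in finite mean time from every state.
\item[(F2)] If $V,f\ge0$, the sublevel sets of $f$ are finite, and $\cL V\le\beta-f$ for a constant $\beta$, then the process is stable and $\pi(f)\le\beta$.
\item[(F3)] If the total jump rate is $\pi$-integrable, then $\pi(\cL f)=0$ for bounded $f$.
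\end{enumerate}
By Little's law, the \emph{mean sojourn time} is the stationary mean number of peers divided by $\lambda$.

The \emph{large system limit} is the differential equation obtained by multiplying the arrival rate by $L$, dividing the state by $L$ and letting $L\to\infty$. In our model, each intensity at a state $x$ is $L$ times a locally Lipschitz function of $x/L\ne0$, up to a locally bounded error caused by the seed. By Kurtz's theorem \cite{K}, if the scaled initial states converge to a point of $(0,\infty)^d$, the scaled processes converge in probability, uniformly on bounded time intervals, to the trajectory from that point. As in \cite{NRE}, the limit is \emph{globally stable} if there is a compact subset of $(0,\infty)^d$ in which every trajectory starting in $(0,\infty)^d$ eventually stays.

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. They never depend on $k$ or $\lambda$. Let
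\[
\varphi(v)=3v^2-2v^3
\]
be the probability of at least two successes in three independent trials with success probability $v$. The next inequality is proved in the Appendix.

\begin{lemma}\label{elem}
Let $C_0=32000$. If $y,p\ge0$ and $y+p\le1$, then
\[
1.45\,(1-p)^2y-1.02\,\varphi(y+p)\ge y/4-C_0p^2 .
\]
\end{lemma}

\section{Models and results}\label{models}

\subsection{Enforced Friedman system with two chunks}

In the system of \cite{NRE} there are $Z$ empty peers, $X$ peers with the first chunk and $Y$ with the second. Put $\xi=X+\frac12$, $\eta=Y+\frac12$ and $n=\xi+\eta$. Empty peers arrive at rate $\lambda$. They move to $X$ at total rate $3Z\xi\eta^2/n^3$ and to $Y$ at total rate $3Z\xi^2\eta/n^3$. Peers leave from $X$ at rate $X(Y+1)/n$ and from $Y$ at rate $Y(X+1)/n$. Here a uniform bound follows by estimating the drift of the Lyapunov function of \cite[Theorem 5.1]{OAN1}.

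\begin{proposition}
For every $\lambda>0$, this system is stable with mean sojourn time at most $8$.
\end{proposition}

\begin{proof}
Let $V=2(2Z+X+Y)+(X-Y)^2$ and $\beta=(X-Y)^2/n^2$. The total rates of first and second downloads are $I=3Z\xi\eta/n^2$ and $O=(2XY+X+Y)/n$. A direct computation gives
\[
\cL V=4\lambda-(I+2\beta nI)-(O+2\beta n).
\]
We have $I=\frac34(1-\beta)Z$, and $nI\ge\frac34Z$ because $\xi\eta\ge n/4$. Moreover,
\[
O+\beta n=(X^2+Y^2+X+Y)/n\ge(X+Y)/2 .
\]
Hence $\cL V\le4\lambda-(Z+X+Y)/2$, and (F2) applies.
\end{proof}

This argument rests on the fact that $X-Y$ always drifts towards zero. For many chunks we shall proceed differently.

\subsection{Enforced Friedman system with many chunks}

Let $k\ge2$ and $[k]=\{1,\dots,k\}$. For $A\subsetneq[k]$, let $x_A$ be the number of peers whose set of chunks is $A$, and let $N=\sum_Ax_A$. The peers and the seed, which holds all chunks, form the $n=N+1$ \emph{members} of the system.

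Empty peers arrive as a Poisson process of rate $\lambda$. At the points of its own unit-rate Poisson process, each peer draws three members independently and uniformly, possibly including itself. Let $R$ be the set of chunks held by exactly one of the three draws. The chunks of $R$ that the peer lacks are \emph{eligible}. If there are any, the peer instantly downloads one of them, chosen uniformly. A peer with all $k$ chunks leaves. This is the rule of \cite[Sections II and V.B]{OAN1}. In contrast to the previous model, every download needs a triple contact, empty peers can be contacted, and the seed shows all its chunks.

A peer with chunk set $A$ thus downloads $i\notin A$ at rate
\[
q_{A,i}=\E\bigl[\,|R\setminus A|^{-1};\ i\in R\,\bigr].
\]
A peer that draws itself twice and the seed once can download any missing chunk. So the process is irreducible, and the total download rate $D$ satisfies
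\begin{equation}\label{Dbound}
3N/n^3\le D\le N .
\end{equation}

The large system limit has dimension $d=2^k-1$ and reads
\begin{equation}\label{ode}
\dot x_A=\lambda1_{\{A=\emptyset\}}+\sum_{i\in A}x_{A\setminus\{i\}}\,q_{A\setminus\{i\},i}-x_A\sum_{i\notin A}q_{A,i}.
\end{equation}
Here there is no seed, $n=N$, and a draw has chunk set $A$ with probability $x_A/N$. Since $\dot x_A\ge-x_A$ and $\dot N\le\lambda$, positive solutions exist for all time.

Our main results are the following.

\begin{proposition}\label{main}
There is an absolute constant $C$ such that, for every $k\ge2$ and $\lambda>0$, the many-chunk system is stable and
\[
k\lambda\le\pi(N)\le Ck\lambda .
\]
That is, the mean sojourn time lies between $k$ and $Ck$.
\end{proposition}

\begin{proposition}\label{fluid}
For every $k\ge2$ and $\lambda>0$, the system \eqref{ode} is globally stable. Every trajectory starting in $(0,\infty)^d$ eventually satisfies $N\le Ck\lambda$, with an absolute constant $C$.
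\end{proposition}

We need some more notation. Let $Z=x_\emptyset$. Let $S_i$ be the number of members holding chunk $i$, and put $p_i=S_i/n$ and $S=\min_iS_i$. The \emph{$i$-club} consists of the peers that lack only $i$. Let $v_i$ be the fraction of members outside it. Then $y_i=v_i-p_i$ is the fraction of members that lack $i$ and some other chunk, so $y_i\ge Z/n$. In both the random system and its limit,
\begin{equation}\label{basic}
q_{A,i}\ge\frac{3p_i(1-p_i)^2}{k-|A|},\qquad
\P(R\not\subset\{i\})\le\varphi(v_i)\le3v_i^2 .
\end{equation}
The second bound holds because two draws from the $i$-club exclude every $j\ne i$ from $R$.

\subsection{Clearing a large population}

We first show that a large population soon produces many departures, unless some chunk is extremely rare. Fix $\delta=10^{-3}$.

\begin{lemma}\label{clear}
Start the random system in any state with $m\ge1000$ peers, and assume that $\tau:=m/\lambda\ge k$. Call a state \emph{depleted} if $S<\lambda\tau^{-4}$. Let $\zeta$ be the first time at which there have been at least $\delta m$ arrivals, or at least $\delta m$ departures, or one unit of time in total has been spent in depleted states. Then
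\[
\E\zeta\le Ck^{1/3}\tau^{2/3}.
\]
\end{lemma}

\begin{proof}
The condition on arrivals makes $\E\zeta$ finite. Before $\zeta$ we have $0.999m\le n\le1.002m$, and at most $2km$ downloads occur in $[0,\zeta]$. Call chunk $j$ \emph{scarce} until the first time that $S_j\ge m/2$, and \emph{established} from then on. Since $S_j$ decreases only at departures, before $\zeta$ we have
\begin{equation}\label{est}
p_j\le0.501\ \text{ if $j$ is scarce},\qquad p_j\ge1/3\ \text{ if $j$ is established}.
\end{equation}
We divide $[0,\zeta]$ into three parts. Expectations concerning a subinterval are conditional on the history at its beginning.

\medskip\noindent
$1^{\mathrm o}$. \emph{All chunks but one become established.} Let $\sigma_1$ be the minimum of $\zeta$ and the first time at which at most one chunk is scarce.

For members $a,b_1,b_2,b_3$, not necessarily distinct, let $U=U(a,b_1,b_2,b_3)$ be the set of chunks held by exactly one of these four entries. When $b_1$ draws $a,b_2,b_3$, the eligible chunks are those of $U$ that $b_1$ lacks. Call a member $a$ \emph{idle} if $U\ne\emptyset$ for at most $\delta n^3$ ordered triples $(b_1,b_2,b_3)$. Since $0.499^3>\delta$, an idle member holds no scarce chunk. Before $\sigma_1$, an idle member is therefore a peer that will not leave at its next download.

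Call a state \emph{quiet} if at most $\delta n$ members are not idle, and \emph{good} if it is quiet and not depleted. In a state that is not quiet, more than $\delta^2n^4$ quadruples have $U\neq\emptyset$. By symmetry, in at least a quarter of them $a$ holds a chunk of $U$, so $D\ge\delta^2n/4$. As $\E\int_0^\zeta D\dd t\le2km$, we get
\begin{equation}\label{notgood}
\E[\text{time before $\zeta$ spent in states that are not good}]\le Ck .
\end{equation}

Split $[0,\sigma_1]$ into stages. A stage that begins with $r\ge2$ scarce chunks ends when at most $r/2$ remain scarce, or at $\zeta$. Consider one stage, and fix a set $G$ of more than $r/2$ of its initially scarce chunks. Let $s_G$ be the minimum of $\zeta$ and the first time at which a chunk of $G$ is established.

From the beginning of the stage until $s_G$, give a \emph{mark} to every idle peer that downloads a chunk of $G$ in a quiet state. The peer loses the mark at its next download. Let $K=3/\delta$. A mark has \emph{weight} $e^{-K\Delta/m}$, where $\Delta$ is the number of downloads in the whole system after it was given. Let $\Lambda$ be the total weight of the marks. We claim that in a quiet state before $s_G$,
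\begin{equation}\label{marks}
\text{marks are created at rate at least }\max(S/k,\ 1,\ 2.7\Lambda).
\end{equation}

To prove this, take an ordered triple $(b_1,b_2,b_3)$ of idle members and a member $a$ that is not idle. At rate $3/n^3$, the peer $b_1$ draws $b_2,b_3$ in this order, with $a$ inserted in one of the three positions. Different quadruples give disjoint events, because $a$ is the only draw that is not idle. We use three choices of $a$.

First, fix $j\in G$ and let $a$ be any holder of $j$. There are at least $(1-3\delta)n^3$ idle triples, and each time $j$ is chosen with probability at least $1/k$. This gives the bound $S/k$.

Second, let $a$ be the seed. The eligible chunks are those that $b_1,b_2,b_3$ all lack. If one of them is established, then by \eqref{est} at least $n/3$ choices of a fourth member make $U$ non-empty. For an idle $b_1$ this can happen for at most $3\delta n^2$ pairs $(b_2,b_3)$. Hence, for at least $(1-6\delta)n^3$ idle triples, the eligible chunks are exactly the scarce ones. More than half of these are in $G$, which gives the bound $1$.

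Third, let $a$ be a marked peer. Suppose that it was marked on downloading $j\in G$, when there were $n'$ members, and that $\Delta$ downloads have occurred since. Just before the marking, at least $(1-4\delta)n'^3$ triples consisted of idle members and had $U=\emptyset$. Discard those containing a member who has since left, who is not idle now (this includes $a$), or who has since made more than $\Delta/(\delta m)$ downloads. There are at most $\delta m+\delta n+\delta m\le4\delta n'$ such members, so at least $(1-16\delta)n'^3\ge0.9n^3$ triples remain. Each of them had $U=\{j\}$ just after the marking. A download changes $U$ by at most one chunk, and $a$ has made none. So now
\[
j\in U,\qquad |U|\le1+K\Delta/m\le e^{K\Delta/m}.
\]
Thus $b_1$ chooses $j$ with probability at least the weight of the mark of $a$. Summing over $a$ gives the bound $2.7\Lambda$ and proves \eqref{marks}.

Put $\kappa=\max(1,\lambda\tau^{-5})$. In a good state, \eqref{marks} and $k\le\tau$ show that marks are created at rate at least $\max(\kappa,2.7\Lambda)\ge2\Lambda+\kappa/4$. Let $\Delta_t$ count the downloads since the beginning of the stage, and define
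\[
\Gamma_t=\Lambda_t+10\kappa,\qquad V_t=e^{-K\Delta_t/m}/\Gamma_t .
\]
The numerator of $V$ compensates for the decay of the weights at each download. Consequently, creating a mark multiplies $V$ by at most $1-1/(\Gamma+1)$. Losing a mark of weight $w\le1$ multiplies it by at most $1+w/(\Gamma-1)$. No other transition increases it. Each mark is lost at rate at most one, and $\Gamma\ge10$. So the drift of $V$ is always at most $2V$, and in a good state it is at most
\[
\frac{V}{\Gamma}\Bigl(\frac{10}{9}\Lambda-\frac{10}{11}\bigl(2\Lambda+\frac\kappa4\bigr)\Bigr)\le-\frac{V}{50}.
\]

Let $g_t$ and $\bar g_t$ be the times spent in good states and in other states since the beginning of the stage. Then $V_te^{g_t/50-2\bar g_t}$, stopped at $s_G$, is a non-negative supermartingale starting from $1/(10\kappa)$. Write $F_t=g_t/50-2\bar g_t-K\Delta_t/m$. Since $\Lambda\le2m$ and $m/\kappa\le\tau^6$,
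\[
\E\exp(F_{s_G})\le\frac{2m+10\kappa}{10\kappa}\le\tau^6 .
\]
The process $F$ does not depend on $G$, and the end $s$ of the stage equals $s_G$ for at least one of the fewer than $2^r$ sets $G$. Hence $\E\exp(F_s)\le2^r\tau^6$, and Jensen's inequality gives
\[
\E g_s\le50\bigl(r+6\log\tau+2\,\E\bar g_s+K\,\E\Delta_s/m\bigr).
\]
There are at most $\log_2k$ stages, and their values of $r$ add up to at most $2k$. Summing over the stages, with \eqref{notgood} and the bound $2km$ on the downloads, we obtain
\begin{equation}\label{part1}
\E\sigma_1\le C(k+\log k\,\log\tau).
\end{equation}

\medskip\noindent
$2^{\mathrm o}$. \emph{Most peers collect the established chunks.} If $\sigma_1<\zeta$, choose $i$ so that all other chunks are established at $\sigma_1$. Tag one of the $m$ initial peers. Let $B_t$ be the set of chunks other than $i$ that it lacks, with $B_t=\emptyset$ after its departure. Let $\rho_t$ be the probability that a triple contact at time $t$ gives $R\cap B_t\ne\emptyset$. Every peer downloads from $B_t$ at rate at most $\rho_t$. The tagged peer does so at rate at least $\rho_t/2$, since only $i$ can compete with $B_t$. We show that if $\rho_t$ stays small, newcomers lacking most of $B_t$ accumulate and force it up.

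Consider a step that starts at a stopping time $s\in[\sigma_1,\zeta)$ with $|B_s|=l\ge1$. Put $h=l^{1/3}\tau^{2/3}$. The step ends at $s'$, the minimum of $s+2h$, $\zeta$, and the first time that $|B_t|\le l/2$. Let
\[
J=\E\int_s^{s'}\rho_t\dd t,\qquad P=\P(s'<s+2h).
\]
Follow the first $\nu=\lfloor\lambda h/4\rfloor$ peers that arrive after $s$. By Markov's inequality, they all arrive by $s+h$ with probability at least $3/4$. Call one of them \emph{stale} if by time $s'$ it has downloaded at least $l/4$ chunks that belonged to $B_t$ at the moment of download. The mean number of stale peers is at most $4\nu J/l$, so their number exceeds $\nu/2$ with probability at most $8J/l$.

Suppose that all $\nu$ peers arrive by $s+h$, at most $\nu/2$ are stale, and $s'=s+2h$. For $t\in(s+h,s+2h)$, the non-stale newcomers and the tagged peer form a group of at least $1+\nu/2\ge\lambda h/8$ peers. Each of them holds fewer than $l/4$ chunks of $B_t$, while $|B_t|>l/2$. So any two draws from this group both lack some $j\in B_t$, and by \eqref{est} the third draw holds $j$ with probability at least $1/3$. Therefore
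\[
\rho_t\ge\frac13\Bigl(\frac{\lambda h}{8n}\Bigr)^2\ge\frac{h^2}{200\tau^2},
\qquad \int_s^{s'}\rho_t\dd t\ge\frac{l}{200}.
\]
Taking expectations gives $200J/l\ge3/4-8J/l-P$, that is,
\begin{equation}\label{step}
208J/l+P\ge3/4 .
\end{equation}

Let $\Phi_t=|B_t|^{1/3}1_{\{t<\zeta\}}$. By concavity, $\Phi_s-\Phi_{s'}\ge(l-|B_{s'}|)/(3l^{2/3})$, and we know that $\E(l-|B_{s'}|)\ge J/2$. On $\{s'<s+2h\}$ we also have $\Phi_s-\Phi_{s'}\ge l^{1/3}/5$. Thus \eqref{step} yields
\[
\E(\Phi_s-\Phi_{s'})\ge c\,l^{1/3},\qquad\text{whereas}\qquad s'-s\le2l^{1/3}\tau^{2/3}.
\]
Summing over consecutive steps, the mean time from $\sigma_1$ until $\Phi$ vanishes is at most $Ck^{1/3}\tau^{2/3}$.

Let $\sigma_2$ be the minimum of $\zeta$ and the first time from $\sigma_1$ on at which at least $0.99m$ initial peers have $B_t=\emptyset$. The times just estimated, added over the $m$ initial peers, amount to at least $0.01m(\sigma_2-\sigma_1)$. Hence
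\begin{equation}\label{part2}
\E(\sigma_2-\sigma_1)\le Ck^{1/3}\tau^{2/3}.
\end{equation}

\medskip\noindent
$3^{\mathrm o}$. \emph{The club is served.} On $[\sigma_2,\zeta)$ the $i$-club has at least $0.989m$ peers, so $v_i\le1/20$. We omit the index from $p_i,v_i,y_i$, and all integrals below are over $[\sigma_2,\zeta]$.

A draw of one holder of $i$ and two club members gives $R=\{i\}$, and has probability at least $2.7p$. So departures occur at rate at least $2mp$. There are at most $m$ of them, whence $\E\int p\dd t\le1$. For the same reason, $S_i$ increases at rate at least $2.7yS_i$. By \eqref{basic} it decreases at rate at most $3v^2(S_i-1)$.

In a state that is not depleted, $S_i+\lambda\tau^{-4}+1\le3S_i$. The drift of $\log(S_i+\lambda\tau^{-4})$ is then at least
\[
0.9y-3v^2\ge v/2-p .
\]
In a depleted state it is at least $-3v^2\ge v/2-1$. This logarithm varies within an interval of length $\log(1+2\tau^5)$, so Dynkin's formula gives
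\[
\E\int v\dd t\le C\log\tau .
\]

Three club members give $R=\emptyset$, so $Z$ decreases at rate at most $3vZ$. The empty peers and the seed are outside the club, so $Z+2\le2nv\le3mv$. The drift of $\log(Z+\lambda+1)$ is therefore at least
\[
\frac{\lambda}{Z+\lambda+2}-3v\ge\frac1{1+3\tau v}-3v .
\]
This logarithm varies within an interval of length $\log(1+2\tau)$. It follows that $\E\int(1+3\tau v)^{-1}\dd t\le C\log\tau$. Since $v+(1+3\tau v)^{-1}\ge1/(4\sqrt\tau)$ for all $v\ge0$, we conclude that
\begin{equation}\label{part3}
\E(\zeta-\sigma_2)\le C\sqrt\tau\log\tau .
\end{equation}
As $\tau\ge k\ge2$, the sum of \eqref{part1}, \eqref{part2} and \eqref{part3} is at most $Ck^{1/3}\tau^{2/3}$.
\end{proof}

The lemma gives an independent proof of stability. For fixed $k,\lambda$ and all sufficiently large $m$, no state is depleted, because $S\ge1$, and also $3\lambda\E\zeta\le\delta m$. The arrivals and departures up to $\zeta$ together number at least $\delta m$, and the mean number of arrivals is $\lambda\E\zeta$. Thus
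\[
\E N_\zeta-m\le2\lambda\E\zeta-\delta m\le-\lambda\E\zeta .
\]
By iteration, a fixed finite set is reached in mean time at most $N_0/\lambda$, and (F1) applies. Each peer downloads at most $k$ times, so the ergodic theorem also gives
\begin{equation}\label{meanD}
\pi(D)\le k\lambda .
\end{equation}

\subsection{Survival of rare chunks}

Next we show that depleted states are unlikely. We count each holder of chunk $i$ with the number of chunks that it still needs:
\[
\Psi_i=\sum_{A\ni i}(k-|A|)\,x_A .
\]
The idea of valuing a holder of the rare chunk by its remaining downloads appears in the branching arguments of Hajek and Zhu \cite{HZ,ZH}.

When a peer lacking $l\ge2$ chunks downloads $i$, the sum $\Psi_i$ grows by $l-1\ge l/2$. When a holder of $i$ downloads anything, it falls by one. No other transition changes it. By \eqref{basic}, in both the random system and its limit,
\begin{equation}\label{psi}
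\begin{aligned}
\text{mean rate of increase of }\Psi_i&\ \ge\ \tfrac32S_i(1-p_i)^2y_i,\\
\text{mean rate of decrease of }\Psi_i&\ \le\ S_i\,\varphi(y_i+p_i).
\end{aligned}
\end{equation}

\begin{lemma}\label{rare}
For every $\tau\ge k$, we have $\pi(S<\lambda\tau^{-4},\ N\le4\lambda\tau)\le C\tau^{-3}$.
\end{lemma}

\begin{proof}
Since $S\ge1$, we may assume $\lambda\ge\tau^4$. Put $\psi=\Psi_i+100k$, so that $S_i\le\psi\le101kS_i$. An upward jump of $\psi$ of size $j\le k$ lowers $\psi^{-2}$ by at least $0.97\cdot2j\psi^{-3}$. A downward jump raises it by at most $1.02\cdot2\psi^{-3}$. By \eqref{psi} and Lemma \ref{elem},
\[
\cL(\psi^{-2})\le-2S_i\psi^{-3}\bigl(y_i/4-C_0p_i^2\bigr).
\]
By \eqref{meanD} we may use (F3). As $S_ip_i^2\psi^{-3}\le n^{-2}$, we find
\[
\pi(y_iS_i^{-2})\le Ck^3\pi(n^{-2}).
\]
The peers that have not yet made any contact form an $M/M/\infty$ queue. So under $\pi$ the variable $Z$ stochastically dominates a Poisson variable of mean $\lambda$. Consequently $\pi(n^{-2})\le2\lambda^{-2}$ and $\pi(Z<\lambda/2)\le4/\lambda\le4\tau^{-4}$.

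On the event $\{S_i<\lambda\tau^{-4},\,N\le4\lambda\tau,\,Z\ge\lambda/2\}$ we have $y_i\ge1/(10\tau)$, and hence $y_iS_i^{-2}\ge\tau^7/(10\lambda^2)$. By Markov's inequality, this event has probability at most $Ck^3\tau^{-7}$. It remains to sum over $i$ and use $k\le\tau$.
\end{proof}

\subsection{Sojourn time and large system limit}

Put $\varepsilon=\delta/100$. Choose an absolute constant $\alpha\ge1$ such that the bound of Lemma \ref{clear} is at most $\varepsilon\tau/4$ whenever $\tau\ge\alpha k$. Let
\[
m\ge\max(1000,\alpha k\lambda),\qquad\tau=m/\lambda,\qquad T=2\varepsilon\tau ,
\]
and start from any state with $m\le N_0<2m$. Lemma \ref{clear}, applied with $N_0$ in place of $m$, gives $\P(\zeta>T)\le1/4$. The probability of at least $\delta m$ arrivals by time $T$ is at most $1/50$. Hence, with probability at least $1/2$, one of the following happens in $[0,T]$:
\begin{enumerate}
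\item[(a)] at least $\delta m$ departures occur from states with $m/2<N\le4m$;
\item[(b)] at least one unit of time is spent in $\{S<\lambda\tau^{-4},\,N\le4m\}$.
\end{enumerate}

\begin{proof}[Proof of Proposition \ref{main}]
Stability was shown above. The peers that have made fewer than $k$ triple contacts are all still present, and they form an infinite-server queue with mean $k\lambda$. This gives the lower bound.

Let $m_0$ be the least power of two that is at least $\max(1000,\alpha k\lambda)$, and let $m\ge m_0$ be a power of two. Run the process in its stationary regime. Transitions from $N=j+1$ to $N=j$ have the same mean rate $\lambda\pi(N=j)$ as the opposite ones. By Markov's inequality, (a) has probability at most
\[
\frac{\lambda T}{\delta m}\,\pi(m/2\le N<4m)=\frac1{50}\,\pi(m/2\le N<4m).
\]
By Lemma \ref{rare}, (b) has probability at most $CT\tau^{-3}\le C\tau^{-2}$. Therefore
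\[
\pi(m\le N<2m)\le\tfrac1{25}\,\pi(m/2\le N<4m)+C(\lambda/m)^2 .
\]
Write $H(m)=\pi(N\ge m)$. Summing the last inequality over $m,2m,4m,\dots$ gives
\[
H(m)\le\tfrac18H(m/2)+C(\lambda/m)^2 .
\]
Let $w=\pi(m_0/2\le N<m_0)$. The case $m=m_0$ shows that $H(m_0)\le w/7+C(\lambda/m_0)^2$. Iteration then gives
\[
H(2^jm_0)\le C4^{-j}\bigl(w+(\lambda/m_0)^2\bigr),\qquad j\ge0 .
\]
Since $m_0\ge\lambda$, it follows that
\[
\pi(N1_{\{N\ge m_0\}})\le\sum_{j\ge0}2^{j+1}m_0H(2^jm_0)
\le C\bigl(\pi(N1_{\{N<m_0\}})+\lambda\bigr).
\]
If $\alpha k\lambda\ge1000$, then $\pi(N1_{\{N<m_0\}})\le m_0\le2\alpha k\lambda$. Otherwise $m_0=1024$, and \eqref{Dbound} and \eqref{meanD} give $\pi(N1_{\{N<m_0\}})\le m_0^3\,\pi(D)\le Ck\lambda$. In both cases $\pi(N)\le Ck\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fluid}]
$1^{\mathrm o}$. Fix a positive trajectory. From $\dot Z\ge\lambda-Z$ we get $N\ge Z\ge\lambda/2$ for $t\ge1$. In the limit system $S_i\le\Psi_i\le kS_i$, so for such $t$,
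\[
y_i\ge\frac{\lambda}{2N},\qquad p_i^2\le\frac{2\Psi_i^2}{\lambda N}.
\]
Put $c_0=(32C_0)^{-1/2}$. Whenever $\Psi_i\le c_0\lambda$, \eqref{psi} and Lemma \ref{elem} give
\[
\dot\Psi_i\ge S_i\bigl(y_i/4-C_0p_i^2\bigr)\ge\frac{\lambda\Psi_i}{16kN}.
\]
As $N(t)\le N(0)+\lambda t$, the integral of $1/N$ diverges. Thus every $\Psi_i$ eventually stays at or above $c_0\lambda$, and $S\ge c_0\lambda/k$ from some time $t_0$ on.

$2^{\mathrm o}$. Put $\alpha_1=2\max(\alpha,1/c_0)$. Suppose that $t\ge t_0$ and $\tau:=N(t)/\lambda\ge\alpha_1k$. Apply the alternative (a)--(b) to the random system with arrival rate $L\lambda$ and initial state $\lfloor Lx(t)\rfloor$, taking for $m$ its initial population. Along the limit trajectory, $S\ge c_0\lambda/k\ge2\lambda\tau^{-4}$. By Kurtz's theorem, the probability of (b) tends to zero as $L\to\infty$, so that of (a) stays bounded away from zero. The scaled population and the scaled number of arrivals have deterministic limits, and hence
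\[
N(t+2\varepsilon\tau)\le(1+2\varepsilon-\delta)N(t)\le(1-\delta/2)N(t).
\]
In between, $N$ is at most $(1+2\varepsilon)N(t)$. By iteration $N$ falls below $\alpha_1k\lambda$. Whenever it returns to that level, it grows by at most the factor $1+2\varepsilon$ before falling below it again. So eventually $N\le2\alpha_1k\lambda$.

$3^{\mathrm o}$. The bounds on $S$, $Z$ and $N$ keep $p_i$ and $1-p_i\ge Z/N$ away from zero. By \eqref{basic}, eventually all $q_{A,i}$ exceed a number $\gamma>0$ that depends only on $k$. Then
\[
\dot x_{A\cup\{i\}}\ge\gamma x_A-x_{A\cup\{i\}}\qquad(i\notin A,\ |A|\le k-2).
\]
Induction on $|A|$ gives $\liminf_{t\to\infty}x_A\ge\gamma^{|A|}\lambda/2$. The trajectory thus eventually stays in the compact set
\[
\{x:\ N\le2\alpha_1k\lambda,\ \ x_A\ge\gamma^{|A|}\lambda/4\text{ for all }A\}.\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{concl}

In this model, the downloads refused by the Enforced Friedman rule cost at most a constant factor in the mean sojourn time, whatever the load and the number of chunks. The uniformity in $\lambda$ comes from \eqref{psi}. When $p_i$ is negligible compared with $y_i$, each holder of chunk $i$ adds to $\Psi_i$ at rate at least $\frac32y_i$ and subtracts from it at rate at most $\varphi(y_i)\le\frac98y_i$. This holds however the other chunks are distributed.

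Our constant $C$ is very large, and we have not tried to reduce it. It would be interesting to know whether the mean sojourn time is $(1+o(1))k$ when both $k$ and $k\lambda$ tend to infinity. We have also not shown that the trajectories of \eqref{ode} converge to an equilibrium, as those of the two-chunk system of \cite{NRE} do.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{elem}]
Suppose first that $p\le y/100$. Then $(1-p)^2\ge0.98$. Since $v(3-2v)\le9/8$ for all $v$, we also have $\varphi(y+p)\le\frac98\cdot1.01\,y$. The left-hand side is therefore at least $1.42y-1.16y\ge y/4$.

If $p>y/100$, then $(1-p)^2y\ge y-2py\ge y-200p^2$ and $\varphi(y+p)\le3\cdot101^2p^2$. The left-hand side is now at least $1.45y-32000p^2$.
\end{proof}

\end{document}
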